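# FedMAD: Round-Optimal Federated Learning via Mean Absolute Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training is limited by how much the learners' gradients disagree and by how often the learners can communicate. Existing convex guarantees measure the disagreement by each learner's worst case or by a root mean square. We show that the *mean absolute* disagreement $\zeta_1$ is enough. With $n$ learners, it can be smaller than these two measures by factors of order $n$ and $\sqrt n$.

Our method, FedMAD, redistributes the proximal coefficients among the learners at every aggregation. For convex losses of mean smoothness $\beta$ on a ball of radius $D$, its error after $K$ aggregations and $T$ local gradients is at most
$$8\zeta_1D/K+32J^2\beta D^2/T^2,\qquad J=O\big(\sqrt{\log n}\,\log(nK)\big).$$
The first term contains no logarithm and no dependence on $n$. For every moment of order $q>1$, a variant removes $J$ and yields the minimax error up to a constant depending on $q$.

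We also prove that the first moment is the threshold. Under a moment of order $q<1$, no algorithm has a smoothness-free rate better than $1/\sqrt K$. Under a bound on the operator norm of the gradient covariance, local updates do not improve the worst-case rate.

## 1 Introduction

In federated learning, each learner takes several steps on its own data between two aggregations. This saves communication, but the local models drift apart when the data differ. FedProx (Li et al., 2020) restrains the drift with a proximal term. FedADM (Anonymous) gives each learner its own proximal coefficient and treats it as a Lagrange multiplier for the distance to the global model.

The main theorem for FedADM shows no gain from this adaptation. Its bound grows exponentially in the number $\tau$ of local steps, and it does not tend to zero for fixed $\tau>1$. Much better rates are known for other methods, but they depend on at least the second moment of the gradient disagreement. That moment is large as soon as a few learners disagree strongly, even if they are different learners at different models. Adaptive coefficients should help in exactly this situation.

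**Question 1** *What is the weakest moment of the gradient disagreement under which adaptive proximal coefficients give an error of order $1/K$?*

The answer is the first moment. We keep the multiplier viewpoint of FedADM and change the update rules. Our contributions are the following.

- *Optimal Rounds under the First Moment*: Theorem 1 gives the bound in the abstract. It needs no Lipschitz assumption and has no error floor. Together with accelerated gradient descent, it attains the optimal number of rounds up to an absolute constant, with local work within a factor $O(J)$ of optimal.
- *Optimal Rounds and Work above the First Moment*: Theorem 2 removes $J$ for every moment $q>1$, and also under the divergence condition of FedADM.
- *Limits of Weaker Measures*: Theorem 3 shows that neither a moment $q<1$ nor the operator norm of the covariance can replace $\zeta_1$. It covers randomized algorithms with messages of any size.

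## 2 Related Work

**Data Heterogeneity** The analysis of FedADM follows Wang et al. (2019), who bound each learner's gradient divergence uniformly. Under a uniform bound $\zeta$, Woodworth et al. (2020) obtain $O(\beta D^2/T+(\beta\zeta^2D^4)^{1/3}K^{-2/3})$ for local gradient descent. Patel et al. (2026) add the bound $O(\beta D^2/T+\zeta_2D/\sqrt K)$, where $\zeta_2$ is the root mean square.

The closest result is that of Zhang & Jaillet (2025). For nonsmooth losses they reach accuracy $\varepsilon$ with $O(1/\varepsilon^2)$ local steps and $O(1/\varepsilon)$ rounds, the latter linear in a Euclidean measure of gradient similarity. Gradient sliding separates the costs of communication and computation (Lan et al., 2020; Lan & Ouyang, 2022). We therefore do not claim the rate $1/K$ for moments $q\ge2$ as new. Our contribution concerns $q<2$, and above all $q=1$.

**Aggregation** Xu et al. (2017) study consensus ADMM with adaptive node-specific penalties. A first-moment bound requires control of the *largest* distance between local models. The usual tools for a maximum, entropy smoothing (Nesterov, 2005) and area convexity (Sherman, 2017), lose a logarithmic factor in the number of iterations. We use entropy smoothing but move this loss from the rounds to the local work. To do so, the server optimizes a model of the whole maximum, in the spirit of the minimax gradient mapping (Nesterov, 2004, Section 2.3). Our local steps have the accelerated form of Tseng (2008). The penalty in Theorem 2 is related to the exponential multiplier method (Tseng & Bertsekas, 1993).

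**Convergence Guarantee** Lower bounds of order $1/K$ come from splitting a chain between two learners (Arjevani & Shamir, 2015). Random rotations extend such bounds to randomized algorithms (Woodworth & Srebro, 2016). Theorem 3(a) is of this known type and is included for completeness. For parts (b) and (c), we split a smoothed max function of the kind used by Nemirovski (1994) among many learners, so that none of them can advance alone.

## 3 Federated Optimization: Methods

There are $n\ge2$ learners with losses $F_i$ and weights $p_i>0$ that sum to one. Let $F=\sum_ip_iF_i$ and $W=\{w\in\mathbb R^d:\|w\|\le D\}$. Let $w^*$ minimize $F$ over $W$, and put $F^*=F(w^*)$. This covers the unconstrained problem whenever a minimizer lies within distance $D$ of the initial point $0$.

Training has $K$ rounds. In each round, every learner evaluates at most $\tau$ gradients and then communicates with the server. We write $T=K\tau$. A local step costs $c_m$ units of resource $m$, an aggregation costs $b_m$ units, and the schedule must satisfy
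$$Tc_m+Kb_m\le R_m\quad\text{for every } m.\tag{1}$$

### 3.1 FedProx and FedADM

In FedADM, learner $i$ runs gradient descent with step size $\eta$ on
$$F_i^p(w)=F_i(w)+\tfrac{\mu_{i,k}}2\|w-w_{k,\rm global}\|^2.$$
FedProx is the case of one fixed coefficient. Theorem 1 of the FedADM paper assumes convex, smooth and Lipschitz proximal losses. In that paper's notation, it bounds the gap in the proximal objective by
$$\frac1{4\eta\varphi T}+h'(\tau)+(\rho+\bar\mu_K\xi)\rho\,h(\tau).\tag{2}$$
Here $h'\ge0$, and $h(\tau)$ is exponential in $\tau$ and proportional to the weighted mean $\delta$ of the learners' worst-case gradient divergences.

We bound the gap in $F$ itself. Our results also apply to the losses $F_i^p$ with fixed anchor and coefficients, by using them in place of the $F_i$.

### 3.2 Definitions in FedMAD

**Definition 1 (Gradient Dissimilarity)** *Let $\delta_i(w)=\|\nabla F_i(w)-\nabla F(w)\|$. For $q>0$, define*
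$$\zeta_q=\sup_{w\in W}\Big(\sum_ip_i\,\delta_i(w)^q\Big)^{1/q},\qquad \delta=\sum_ip_i\sup_{w\in W}\delta_i(w).$$

We always have $\zeta_1\le\min\{\zeta_2,\delta\}$, and the gap can be large. Take $d=n$, $p_i=1/n$ and $F_i(w)=F_0(w)+n\phi(w[i])$. Here $F_0$ is any smooth convex function, and $\phi(t)$ is the multiple of $(t-D/\sqrt2)_+^2$ with $\phi'(D)=1$. At most one coordinate of a point of $W$ exceeds $D/\sqrt2$, so
$$\zeta_1=2(n-1)/n,\qquad \zeta_2=\sqrt{n-1},\qquad \delta=n-1.$$

**Definition 2 (Parameter Dissimilarity)** *A state after round $k$ consists of a server vector $z$ and triples $(w_i,x_i,S_i)\in W\times W\times\mathbb R^d$ such that $k^2w_i-S_i$ does not depend on $i$. Its global model is $\bar w=\sum_ip_iw_i$. In the initial state all vectors are zero.*

Thus $S_i/k^2$ is the displacement of the local model $w_i$ from a common point. The vector $x_i$ carries the local momentum.

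**Definition 3 (Local Block)** *Fix a round $k$, a length $\ell$ and a differentiable convex penalty $\psi$. Put*
$$a_k=2k-1,\qquad A_t=t^2/\ell^2,\qquad \alpha_t=A_t-A_{t-1},\qquad L_i=4\beta_i/\ell^2,$$
*where $\beta_i$ is the smoothness constant of $F_i$. Learner $i$ starts from $(w_i,x_i)$ at time $(k-1)\ell$. For $t=(k-1)\ell+1,\dots,k\ell$, it computes*
$$\begin{aligned}
v(t)&=\big(A_{t-1}w(t-1)+\alpha_tx(t-1)\big)/A_t,\\
x(t)&\in\arg\min_{x\in W}\Big\{\alpha_t\langle\nabla F_i(v(t)),x\rangle+\frac{\alpha_t}{a_k}\psi\big(S_i+a_k(x-z)\big)+\frac{L_i}2\|x-x(t-1)\|^2\Big\},\\
w(t)&=\big(A_{t-1}w(t-1)+\alpha_tx(t)\big)/A_t.
\end{aligned}$$
*The final pair is $(w^+,x^+)$. We write $u(t)=S_i+a_k(x(t)-z)$, $\pi_t=\alpha_t/a_k$ and $\bar u=\sum_t\pi_tu(t)$.*

The weights $\pi_t$ sum to one, and
$$k^2w^+=(k-1)^2w_i+\bar u-S_i+a_kz.\tag{3}$$
For the quadratic penalties below, each step costs one gradient and one projection onto $W$.

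**Definition 4 (Proximal Shares)** *Let $\Lambda=1+\log n$ and $\xi=2KD$. For $S=(S_1,\dots,S_n)$, define*
$$\Phi(S)=\frac1\Lambda\log\sum_ie^{\Lambda\|S_i\|^2/\xi^2},\qquad \theta_i(S)=e^{\Lambda(\|S_i\|^2/\xi^2-\Phi(S))}.$$
*Define offsets by $o_0=0$ and*
$$o_{j+1}=o_j+\frac{o_j}{6\sqrt\Lambda}+\frac1{6\sqrt{nK}},$$
*and let $j_0$ be the first index with $o_{j_0}\ge1$. The candidate shares of learner $i$ are*
$$\mathcal C_i(S)=\Big\{\big(\mathrm{clip}_{[0,1]}(\sqrt{\theta_i(S)}\pm o_j)\big)^2:\ 0\le j\le j_0\Big\}.$$

The shares $\theta_i(S)$ sum to one. Each set $\mathcal C_i(S)$ contains $0$ and $1$, and is finest near the current share. Solving the recursion gives $o_j=\sqrt{\Lambda/(nK)}\,\big((1+\frac1{6\sqrt\Lambda})^j-1\big)$. Hence the number of candidates is at most
$$J:=2j_0+1\le3+14\sqrt\Lambda\,\log(1+\sqrt{nK}).$$

Given a positive bound $\zeta\ge\zeta_1$ and $\tau\ge J$, set
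$$\ell=\lfloor\tau/J\rfloor,\qquad U=\zeta\xi+2\beta D^2/\ell^2,\qquad \psi_i^\sigma(u)=\frac{U\sigma}{p_i\xi^2}\|u\|^2,\tag{4}$$
where $\beta=\sum_ip_i\beta_i$. In round $k$, learner $i$ runs one block with penalty $\psi_i^\sigma$ for each $\sigma\in\mathcal C_i(S)$, always from the same state. Denote the results $(w^+,x^+,\bar u)$ by $(w_i^\sigma,x_i^\sigma,u_i^\sigma)$.

The server then chooses a distribution $\lambda_i$ on each $\mathcal C_i(S)$. Write $\mathbb E_i$ for the average over $\sigma\sim\lambda_i$; nothing is sampled. Put $r_k=a_k^2/(4K^2)\le1$ and $y=\sum_i\mathbb E_i[\sigma u_i^\sigma]$. The next state is
$$w_i(\lambda)=\mathbb E_iw_i^\sigma,\quad x_i(\lambda)=\mathbb E_ix_i^\sigma,\quad S_i(\lambda)=\mathbb E_iu_i^\sigma-r_ky,\quad z(\lambda)=z+\frac{a_k}{4K^2}\,y.\tag{5}$$
By (3), this satisfies Definition 2 for every $\lambda$. The server selects $\lambda$ using the surrogate function
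$$G_k(\lambda)=\Phi(S(\lambda))-\Phi(S)+\frac1{\xi^2}\Big(r_k\|y\|^2+\sum_i\mathbb E_i\big[\sigma(\|S_i\|^2-\|u_i^\sigma\|^2)\big]\Big).\tag{6}$$
This function is smooth and convex, because $\Phi$ is smooth and convex and both $y$ and $S(\lambda)$ are linear in $\lambda$.

## 4 FedMAD: Theoretical Analysis

The analysis has three steps. We bound the progress of a local block, then the cost of averaging the local models, and finally the growth of a potential during one aggregation.

### 4.1 Convergence Analysis

**Assumption 1** *Each $F_i$ is convex and differentiable, and $\nabla F_i$ is $\beta_i$-Lipschitz on $W$. The mean $\beta=\sum_ip_i\beta_i$ is positive.*

Define the local energy
$$E_{i,k}(w,x)=k^2\big(F_i(w)-F_i(w^*)\big)+\tfrac{L_i}2\|x-w^*\|^2,$$
which is convex in $(w,x)$. For a state after round $k$, let $E_k=\sum_ip_iE_{i,k}(w_i,x_i)$. Initially $E_0\le2\beta D^2/\ell^2$.

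**Lemma 4.1** *Every local block in round $k$ satisfies*
$$E_{i,k}(w^+,x^+)-E_{i,k-1}(w_i,x_i)\le\sum_t\pi_t\big\langle\nabla\psi(u(t)),\ a_k(w^*-z)+S_i-u(t)\big\rangle.$$

**Lemma 4.2** *Every state after round $k$ satisfies*
$$0\le k^2\big(F(\bar w)-F^*\big)\le E_k+\sum_ip_i\,\delta_i(\bar w)\|S_i\|.$$

Both lemmas are proved in Appendix A. Heterogeneity enters only through Lemma 4.2, where all divergences are evaluated at the same point. A first moment therefore suffices if we can control $\max_i\|S_i\|$. For this we use the potential
$$V_k=\frac{E_k}U+\frac{\|z-w^*\|^2}{D^2}+\Phi(S).$$

**Lemma 4.3** *Let $V_k(\lambda)$ be the potential of the state (5).*

*1) For every $\lambda$, we have $V_k(\lambda)\le V_{k-1}+G_k(\lambda)$.*

*2) If $V_{k-1}\le4$, then $\min_\lambda G_k(\lambda)\le1/(2K)$.*

Part 2 is the central step. Mixing two neighboring candidates causes a loss governed by the squared difference of their square roots. Moving the shares produces an entropy gain that is at least proportional to the squared Hellinger distance moved. The candidates are spaced so that the gain covers the loss, apart from $1/(2K)$. The proof is in Appendix B.

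**Theorem 1 (Upper Bound under the First Moment)** *Suppose that Assumption 1 holds, $\zeta_1\le\zeta$ and $\tau\ge J$. Then the output of Algorithm 1 satisfies*
$$F(\bar w)-F^*\le\frac{8\zeta D}K+\frac{32J^2\beta D^2}{T^2}.\tag{7}$$

In contrast to (2), this bound decreases in $\tau$ for fixed $K$, and tends to zero in $T$ for fixed $\tau$. In the example after Definition 1, its first term is $O(D/K)$, whereas $\zeta_2D/K$ is of order $\sqrt n\,D/K$. The proof is in Appendix C.

### 4.2 FedMAD Algorithm

**Algorithm 1** FedMAD

```
Input: K, τ, D, ζ, and the p_i and β_i.
Set z and all w_i, x_i, S_i to zero.
for k = 1 to K do
    for each learner i in parallel do
        for each σ in C_i(S) do
            Run a local block of length ℓ with the penalty in (4).
        Send the vectors u_i^σ to the server.
    The server finds λ with G_k(λ) ≤ min G_k + 1/(4K).
    The state is updated by (5).
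    Learner i receives λ_i and the new z, S_i and θ_i(S).
Output Σ_i p_i w_i.
```

In each round, a learner evaluates at most $J\ell\le\tau$ gradients and uploads at most $J$ vectors. The server recovers the local models from (3). Its own task is a smooth convex program in at most $nJ$ variables, which needs no access to the losses.

**A Single-Vector Variant** Slightly more than a first moment allows one block per round. Choose numbers $\nu_i>0$, and set
$$\ell=\tau,\qquad\gamma=10KD,\qquad\psi_i(u)=2\gamma\nu_i\cosh(\|u\|/\gamma).$$
This penalty stiffens as a learner drifts. In round $k$, the learners send their block averages of $\nabla\psi_i$ and $\psi_i$. The server forms
$$g_k=\sum_{i,t}p_i\pi_t\nabla\psi_i(u_i(t)),\qquad P_k=\sum_{i,t}p_i\pi_t\psi_i(u_i(t)),\qquad M_k=\frac{2\max_{j\le k}P_j}{25D^2}.$$
Each learner keeps its final pair $(w^+,x^+)$, and
$$z_k=\mathrm{Proj}_W\big(z_{k-1}+a_kg_k/M_k\big),\qquad S_i\leftarrow\bar u_i-a_k(z_k-z_{k-1}).$$
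By (3), this is again a state. The local models accompany the last message, and the output is $\bar w$.

**Theorem 2 (Upper Bound above the First Moment)** *Under Assumption 1, the variant satisfies*
$$F(\bar w)-F^*\le\frac{20\,\Gamma D}K+\frac{4\beta D^2}{T^2},\qquad \Gamma=\sup_{w\in W}\sum_ip_i\Big(2\nu_i+\delta_i(w)\log_+\frac{\delta_i(w)}{\nu_i}\Big).$$
*If $q>1$, $\zeta_q\le\zeta$ and all $\nu_i=\zeta$, then $20\Gamma\le\big(40+\frac8{q-1}\big)\zeta$. If $\nu_i\ge\sup_w\delta_i(w)$ for all $i$, then $\Gamma=2\sum_ip_i\nu_i$.*

Under the divergence condition of FedADM, the last case gives the bound $40\delta D/K+4\beta D^2/T^2$ in place of (2). The proof is in Appendix D.

**Choosing $\tau$ and $K$** Let $K_0=\min_mR_m/(b_m+c_m)$ and $T_0=\min_mR_m/c_m$, and suppose $K_0\ge2$. The schedule $K=\lfloor K_0/2\rfloor$, $\tau=\lfloor T_0/(2K)\rfloor$ satisfies (1). Every feasible schedule has at most $K_0\le4K$ rounds and at most $T_0\le4T$ local steps. This one choice therefore minimizes the rates in Corollary 1 below up to a constant, and no line search is needed.

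## 5 Lower Bounds

### 5.1 Setup

We consider all randomized algorithms of the following form. In each round, learner $i$ makes $\tau$ sequential queries $w\in W$ and receives $(F_i(w),\nabla F_i(w))$. A query may depend on a shared random seed, on all answers to all learners in earlier rounds, and on the learner's own answers in the current round. The output $\hat w\in W$ may depend on everything. The dimension may be as large as needed.

### 5.2 Results

**Theorem 3 (The First Moment Is the Threshold)** *There is an absolute constant $c_0>0$ with the following property. Fix $K,\tau\ge1$ and $\beta,\zeta,D>0$. In each case below, every algorithm has an instance with equal weights that satisfies Assumption 1 and has the stated properties.*

*(a) For every $n\ge2$: $\delta_i(w)\le\zeta$ for all $i$ and $w$, and*
$$\mathbb EF(\hat w)-F^*\ge c_0\Big(\min\Big\{\frac{\zeta D}K,\frac{\beta D^2}{K^2}\Big\}+\frac{\beta D^2}{T^2}\Big).$$

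*(b) For every $q\in(0,1)$ and a suitable $n$: $\zeta_q\le\zeta$, and*
$$\mathbb EF(\hat w)-F^*\ge c_0\min\Big\{\frac{\zeta D}{\sqrt K},\frac{\beta D^2}{K^2}\Big\}.$$

*(c) For a suitable $n$: $\sum_ip_i\langle\nabla F_i(w)-\nabla F(w),e\rangle^2\le\zeta^2$ for all $w\in W$ and all unit vectors $e$, and*
$$\mathbb EF(\hat w)-F^*\ge c_0\,\beta D^2/K^2.$$

The proof is in Appendix E. For comparison, projected accelerated gradient descent on $F$ uses one gradient per round and has error at most $2\beta D^2/K^2$ (Beck & Teboulle, 2009, Theorem 4.4). By part (c), no positive bound on the operator norm of the covariance improves on this rate uniformly in $n$, however large $\tau$ is.

**Corollary 1** *Let $\varepsilon_q$ be the minimax error under Assumption 1 and $\zeta_q\le\zeta$, for $n\ge2$ learners with arbitrary weights and in arbitrary dimension. Put $\varepsilon^\circ=\min\{\zeta D/K,\beta D^2/K^2\}$. Then*
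$$c_0\Big(\varepsilon^\circ+\frac{\beta D^2}{T^2}\Big)\le\varepsilon_q\le\begin{cases}8\varepsilon^\circ+32J^2\beta D^2/T^2,&q=1,\\[2pt] \big(40+\frac8{q-1}\big)\varepsilon^\circ+4\beta D^2/T^2,&q>1.\end{cases}$$

*Proof.* The lower bound is Theorem 3(a). For the upper bounds, use accelerated gradient descent if $\varepsilon^\circ=\beta D^2/K^2$, or if $q=1$ and $\tau<J$. Otherwise use Theorem 1 or Theorem 2. ∎

## 6 Conclusion

With adaptive proximal coefficients, the mean absolute gradient dissimilarity determines the worst-case number of rounds in smooth convex federated learning, up to an absolute constant. Lower moments and the operator norm of the covariance do not give the same rate. Our results assume exact gradients and full participation. One gap remains: at $q=1$, we do not know whether the factor $J$ in local work and upload size can be removed while the number of rounds stays optimal.

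## References

Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 2020.

G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

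Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

O. Shisha and B. Mond. Bounds on differences of means. In *Inequalities*, Academic Press, 1967.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 1993.

S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan. Adaptive federated learning in resource constrained edge computing systems. *IEEE JSAC*, 2019.

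B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan, and T. Goldstein. Adaptive consensus ADMM for distributed optimization. *ICML*, 2017.

J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

## A Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Write $g=\nabla F_i(v(t))$ and $\Delta=x(t)-x(t-1)$. We have $w(t)-v(t)=\alpha_t\Delta/A_t$ and $\beta_i\alpha_t^2/A_t\le L_i$. Smoothness and then convexity give
$$\begin{aligned}A_tF_i(w(t))&\le A_t\big(F_i(v(t))+\langle g,w(t)-v(t)\rangle\big)+\tfrac{L_i}2\|\Delta\|^2\\&\le A_{t-1}F_i(w(t-1))+\alpha_tF_i(w^*)+\alpha_t\langle g,x(t)-w^*\rangle+\tfrac{L_i}2\|\Delta\|^2.\end{aligned}$$
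The optimality condition for $x(t)$, tested at $w^*$, gives
$$\alpha_t\langle g,x(t)-w^*\rangle\le\alpha_t\langle\nabla\psi(u(t)),w^*-x(t)\rangle+\tfrac{L_i}2\big(\|x(t-1)-w^*\|^2-\|x(t)-w^*\|^2-\|\Delta\|^2\big).$$
Add the two inequalities and sum over the block. The claim follows from $A_{k\ell}=k^2$ and $a_k(w^*-x(t))=a_k(w^*-z)+S_i-u(t)$. ∎

**Lemma 4.2.** The first inequality holds because $\bar w\in W$. Let $e_i=\nabla F_i(\bar w)-\nabla F(\bar w)$. By convexity and $\sum_ip_i(w_i-\bar w)=0$,
$$F(\bar w)\le\sum_ip_iF_i(w_i)-\sum_ip_i\langle e_i,w_i-\bar w\rangle.$$
The vector $k^2(w_i-\bar w)-S_i$ does not depend on $i$, and $\sum_ip_ie_i=0$. Hence
$$k^2(F(\bar w)-F^*)\le E_k-\sum_ip_i\langle e_i,S_i\rangle.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proof of Lemma 4.3

**Part 1.** Apply Lemma 4.1 with $\nabla\psi_i^\sigma(u)=2U\sigma u/(p_i\xi^2)$. Each term on its right side is concave in $u(t)$, so Jensen's inequality lets us replace $u(t)$ by its mean $u_i^\sigma$. Next use $2\langle u,S_i-u\rangle\le\|S_i\|^2-\|u\|^2$, average over $\sigma$, and use the convexity of $E_{i,k}$. This gives
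$$\frac{E_k(\lambda)-E_{k-1}}U\le\frac1{\xi^2}\Big(2a_k\langle y,w^*-z\rangle+\sum_i\mathbb E_i\big[\sigma(\|S_i\|^2-\|u_i^\sigma\|^2)\big]\Big).$$
By (5) and $\xi^2=4K^2D^2$,
$$\frac{\|z(\lambda)-w^*\|^2-\|z-w^*\|^2}{D^2}=\frac{-2a_k\langle y,w^*-z\rangle+r_k\|y\|^2}{\xi^2}.$$
Adding these two relations and $\Phi(S(\lambda))-\Phi(S)$ proves part 1.

**Part 2.** We first record a consequence of Lemma 4.2. For any state after round $k$, let $\omega=\max_i\|S_i\|^2/\xi^2$. Since $\Phi(S)\ge\omega$ and $\zeta_1\xi\le U$,
$$0\le\frac{k^2(F(\bar w)-F^*)}U\le V_k-\omega+\sqrt\omega.\tag{8}$$

*Step 1: a comparison mixture.* For a probability vector $\theta$, let $\lambda_i(\theta)$ be the distribution with mean $\theta_i$ on two consecutive candidates $\sigma_i^-<\sigma_i^+$ that enclose $\theta_i$. This distribution is a continuous function of $\theta$. So the map that sends $\theta$ to the share vector of $S(\lambda(\theta))$ is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $\theta$. The fixed point is used only in this proof.

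Write $\lambda^\circ=\lambda(\theta)$ and $S^\circ=S(\lambda^\circ)$. Let $\theta_i'=\theta_i(S)$ be the old shares, and put
$$\omega=\max_i\frac{\|S_i^\circ\|^2}{\xi^2},\qquad H=\sum_i\big(\sqrt{\theta_i}-\sqrt{\theta_i'}\big)^2\le2,\qquad \epsilon_i=\sqrt{\sigma_i^+}-\sqrt{\sigma_i^-}.$$
The recursion for the offsets gives
$$\epsilon_i\le\frac{|\sqrt{\theta_i}-\sqrt{\theta_i'}|}{6\sqrt\Lambda}+\frac1{6\sqrt{nK}},\qquad\text{so}\qquad\sum_i\epsilon_i^2\le\frac H{18\Lambda}+\frac1{18K}.\tag{9}$$

*Step 2: the loss from mixing.* For any vectors $b^\sigma$, we claim that
$$\mathbb E_i\big[\sigma\|b^\sigma\|^2\big]\ge(\theta_i-\epsilon_i^2)\,\|\mathbb E_ib^\sigma\|^2.\tag{10}$$
If $\sigma_i^-=0$, the right side is nonpositive. Otherwise, Cauchy–Schwarz gives $\|\mathbb E_ib^\sigma\|^2\le\mathbb E_i[1/\sigma]\,\mathbb E_i[\sigma\|b^\sigma\|^2]$. With $s=\sigma_i^-+\sigma_i^+-\theta_i>0$, we have $\mathbb E_i[1/\sigma]=s/(\sigma_i^-\sigma_i^+)$. Therefore
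$$\theta_i-\frac1{\mathbb E_i[1/\sigma]}=\sigma_i^-+\sigma_i^+-s-\frac{\sigma_i^-\sigma_i^+}s\le\epsilon_i^2,$$
which is the bound of Shisha & Mond (1967) on the gap between the arithmetic and harmonic means. This proves (10).

Since $\sum_i\mathbb E_i\sigma=1$ and $r_k\le1$,
$$\sum_i\mathbb E_i\big[\sigma\|u_i^\sigma-r_ky\|^2\big]=\sum_i\mathbb E_i\big[\sigma\|u_i^\sigma\|^2\big]-(2r_k-r_k^2)\|y\|^2\le\sum_i\mathbb E_i\big[\sigma\|u_i^\sigma\|^2\big]-r_k\|y\|^2.$$
Apply (10) to $b^\sigma=u_i^\sigma-r_ky$, whose mean is $S_i^\circ$. Substituting into (6) yields
$$G_k(\lambda^\circ)\le\Big[\Phi(S^\circ)-\Phi(S)+\sum_i\theta_i\frac{\|S_i\|^2-\|S_i^\circ\|^2}{\xi^2}\Big]+\omega\sum_i\epsilon_i^2.$$

*Step 3: the entropy gain.* Because $\theta_i=\theta_i(S^\circ)$, the bracket equals $\Lambda^{-1}\sum_i\theta_i\log(\theta_i'/\theta_i)$. The inequality $\log x\le2(\sqrt x-1)$ bounds this by $-H/\Lambda$. With (9), we obtain
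$$G_k(\lambda^\circ)\le-\frac H\Lambda+\omega\Big(\frac H{18\Lambda}+\frac1{18K}\Big).\tag{11}$$

*Step 4: bounding $\omega$.* Since $H\le2$ and $\Lambda,K\ge1$, (11) gives $G_k(\lambda^\circ)\le\omega/6$. Part 1 then gives $V_k(\lambda^\circ)\le4+\omega/6$. Applying (8) to this state shows that $\frac56\omega-\sqrt\omega\le4$, which forces $\omega<9$. Returning to (11), we conclude that $G_k(\lambda^\circ)\le1/(2K)$. ∎

## C Proof of Theorem 1

Each of the three terms of $V_0$ is at most $1$. The server minimizes $G_k$ to within $1/(4K)$. By Lemma 4.3 and induction,
$$V_k\le3+\frac{3k}{4K}\le\frac{15}4\qquad\text{for all }k\le K.$$
Since $\sqrt\omega-\omega\le1/4$, inequality (8) gives
$$F(\bar w)-F^*\le\frac{4U}{K^2}=\frac{8\zeta D}K+\frac{8\beta D^2}{K^2\ell^2}.$$
Finally, $\tau\ge J$ implies $\ell\ge\tau/(2J)$, which gives (7). ∎

## D Proof of Theorem 2

The penalties satisfy
$$\nabla^2\psi_i(u)\preceq\gamma^{-2}\psi_i(u)I,\qquad\psi_i(u')\le e^{\|u'-u\|/\gamma}\psi_i(u).$$
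Let $h=z_k-z_{k-1}$. Then $a_k\|h\|/\gamma\le\|h\|/(5D)\le2/5$, and $e^{2/5}<3/2$. Define
$$Q_k=\sum_{i,t}p_i\pi_t\,\psi_i(u_i(t)-a_kh),\qquad Q_0=2\gamma\sum_ip_i\nu_i.$$
The two properties above and Taylor's theorem give
$$P_k\le\tfrac32Q_k,\qquad Q_k\le P_k-a_k\langle g_k,h\rangle+\frac{\|h\|^2}{25D^2}P_k\le P_k-a_k\langle g_k,h\rangle+\frac{M_k}2\|h\|^2.\tag{12}$$

By Jensen's inequality, the state after round $k$ has $\sum_ip_i\psi_i(S_i)\le Q_k$. Lemma 4.1 and the convexity of $\psi_i$ therefore give
$$E_k-E_{k-1}\le Q_{k-1}-P_k+a_k\langle g_k,h\rangle+a_k\langle g_k,w^*-z_k\rangle.$$
The projection step gives
$$a_k\langle g_k,w^*-z_k\rangle\le\tfrac{M_k}2\big(\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2-\|h\|^2\big).$$
Combining these with (12), we get
$$E_k+Q_k\le E_{k-1}+Q_{k-1}+\tfrac{M_k}2\big(\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2\big).$$
Let $\bar Q=\max_{1\le k\le K}Q_k$. The sequence $M_k$ is nondecreasing and $W$ has diameter $2D$. Summing gives
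$$E_k+Q_k\le E_0+Q_0+2D^2M_k\le E_0+Q_0+\bar Q/4,\tag{13}$$
where the last step uses $2D^2M_k\le\frac4{25}\cdot\frac32\bar Q$.

For $b>0$, we have $\sup_x(bx-\nu_ie^x/2)=b\log\frac{2b}{e\nu_i}$. Hence, for all $b\ge0$,
$$b\|S_i\|\le\tfrac12\psi_i(S_i)+\gamma b\log_+(b/\nu_i).$$
Use this in Lemma 4.2 with $b=\delta_i(\bar w)$, and apply (13). After every round $k\ge1$,
$$k^2\big(F(\bar w)-F^*\big)+Q_k/2\le E_0+\gamma\Gamma+\bar Q/4.$$
The first term is nonnegative, so $\bar Q\le4(E_0+\gamma\Gamma)$. At $k=K$ we obtain $K^2(F(\bar w)-F^*)\le2(E_0+\gamma\Gamma)$, which is the stated bound.

The case $q>1$ follows from $\log_+x\le x^{q-1}/(e(q-1))$ and $20/e<8$. In the last case, the logarithms vanish. ∎

## E Proof of Theorem 3

Auxiliary notation in this appendix is independent of the earlier sections.

### E.1 The Construction

Fix $G>0$ and an integer $m\ge1$. Put
$$N=K+1,\qquad c=\frac D{\sqrt N},\qquad\eta=\frac c{4(N+1)},\qquad\kappa=\frac{2N}c.$$
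For $y\in\mathbb R^N$, define
$$h(y)=\max_{1\ge t_1\ge\dots\ge t_N\ge0}\Big\{ct_1+\sum_{l=1}^Nt_l(y_l-\eta)-\frac{\|t\|^2}{2\kappa}\Big\}.\tag{14}$$
This function is nonnegative, convex and $\kappa$-smooth. Its gradient is the unique maximizer $t$.

Draw a uniformly random orthonormal family $\{v_l,e_{j,l}:l\le N,\ j\le m\}$ in $\mathbb R^d$. We call $l$ the level, and set all vectors of level $0$ to zero. For $s=\pm1$, let $u_{j,l}^s=v_l+se_{j,l}$. Note that $u_{j,l}^+\perp u_{j,l}^-$. Let $B_{j,s}$ be the matrix whose $l$-th row is $u_{j,l}^s-u_{j,l-1}^{-s}$, and define
$$f_{j,s}(w)=G\,h(B_{j,s}w),\qquad f=\frac1{2m}\sum_{j,s}f_{j,s}.$$

**Lemma E.1** *These functions have the following properties.*

*1) Each $f_{j,s}$ is convex, $(8GN^{3/2}/D)$-smooth and $2G\sqrt N$-Lipschitz. Moreover, $\min_Wf=0$.*

*2) $\|\nabla f\|\le G(1+\sqrt{N/m})$ everywhere.*

*3) For $w\in W$ and $\|e\|=1$,*
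$$\frac1{2m}\sum_{j,s}\langle\nabla f_{j,s}(w)-\nabla f(w),e\rangle^2\le\frac{G^2(32\kappa^2D^2+8N)}m.$$

*4) Suppose that each learner holds a fixed multiple, possibly zero, of one $f_{j,s}$. If $d$ is large enough in terms of $K$, $m$ and the total number of queries, then every $K$-round algorithm has $\mathbb Ef(\hat w)\ge GD/(4\sqrt N)$.*

*Proof.* 1) The rows of $B_{j,s}$ are orthogonal and have norm at most $2$, so $\|B_{j,s}\|\le2$. Together with $\|t\|\le\sqrt N$, this gives both constants. The point $w=-c\sum_lv_l$ lies in $W$ and has $B_{j,s}w=(-c,0,\dots,0)$, where $h$ vanishes.

2) Write $B_{j,s}=B+sZ_j$, where $B$ has rows $v_l-v_{l-1}$ and $Z_j$ has rows $e_{j,l}+e_{j,l-1}$. Let $t^{j,s}=\nabla h(B_{j,s}w)$. For any feasible $t$, with $t_{N+1}=0$, the vector $B^\top t=\sum_l(t_l-t_{l+1})v_l$ has norm at most $t_1\le1$. The $m$ vectors $Z_j^\top(t^{j,+}-t^{j,-})/(2m)$ are orthogonal, and each has norm at most $\sqrt N/m$. The bound follows.

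3) We have $\|B\|\le2$ and $\sum_j\|Z_jx\|^2\le4\|x\|^2$ for all $x$. With $t^0=\nabla h(Bw)$,
$$\big|\langle\nabla f_{j,s}(w)/G-B^\top t^0,e\rangle\big|\le2\kappa\|Z_jw\|+\sqrt N\|Z_je\|.$$
Square and average over $(j,s)$. The claim follows because a variance is at most the mean square about any center.

4) Let $f_{j,s}^k$ be defined like $f_{j,s}$, with the extra constraint $t_l=0$ for $l>k$ in (14). It depends only on $u_{j,k}^s$ and on the vectors of levels below $k$.

Call a query $w$ to $f_{j,s}$ in round $k$ *good* if $|\langle w,u\rangle|\le\eta/2$ for $u=u_{j,k}^{-s}$ and for all $u=u_{j,l}^\pm$ with $l>k$. A good query has $(B_{j,s}w)_l\le\eta$ for all $l>k$. Setting these $t_l$ to zero preserves feasibility in (14) and does not decrease the objective. So $f_{j,s}$ and $f_{j,s}^k$ have the same value and gradient at a good query.

Consider the modified run in which the queries of round $k$ are answered using $f_{j,s}^k$. In this run, a query to $f_{j,s}$ in round $k$ is determined by the seed, the levels below $k$, and $u_{j,k}^s$. Given these, each vector $u$ in the definition of goodness is uniform on a sphere of radius $\sqrt2$ in a subspace of dimension at least $d'=d-N(m+1)$. Hence $\mathbb E\langle w,u\rangle^2\le2D^2/d'$. The output is determined by the seed and the levels up to $K$, so likewise $\mathbb E\langle\hat w,v_N\rangle^2\le D^2/d'$.

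Take $d$ large. By Markov's inequality and a union bound, with probability at least $1/2$ all queries are good and $|\langle\hat w,v_N\rangle|\le\eta$. On this event the true run coincides with the modified run. Taking $t=(1,\dots,1)$ in (14) and averaging over $(j,s)$ cancels the terms $sZ_j$ and gives
$$\frac{f(\hat w)}G\ge c+\langle v_N,\hat w\rangle-N\eta-\frac N{2\kappa}\ge\frac c2.$$
Since $f\ge0$ everywhere, part 4 follows. ∎

### E.2 The Three Cases

Part 4 holds on average over the orthonormal family, so for each algorithm it holds for some fixed family. Put $G_\beta=\beta D/(8N^{3/2})$. For $G\le G_\beta$, every $f_{j,s}$ is $\beta$-smooth.

**(a)** Take $m=1$ and $G=\min\{\zeta/(4\sqrt N),G_\beta\}$. Give each of $f_{1,+}$ and $f_{1,-}$ to $\lfloor n/2\rfloor$ learners, and give the zero function to any remaining learner. Then $\delta_i(w)\le4G\sqrt N\le\zeta$, and $F$ equals $f$ times a factor of at least $2/3$. The expected error is at least
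$$\tfrac23\min\Big\{\frac{\zeta D}{16N},\frac{\beta D^2}{32N^2}\Big\}.$$

For the last term, use the construction with $N=T+1$, $m=1$ and $G=G_\beta$, and give $f$ to every learner. All divergences are then zero. An algorithm for this instance makes $T$ successive batches of $n$ queries. Two auxiliary learners holding $f_{1,+}$ and $f_{1,-}$ can answer one batch per round. Part 4, applied with $T$ rounds, gives expected error at least $\beta D^2/(32(T+1)^2)$. The larger of the two bounds is at least half of their sum.

**(b)** Take $m=N$ and $G=\min\{\zeta/3,G_\beta\}$, so that $\|\nabla f\|\le2G$. Let $n\ge2m$ and $\vartheta=2m/n$. Give the functions $f_{j,s}/\vartheta$ to $2m$ learners and the zero function to the others. Then $F=f$, and the mean smoothness is at most $\beta$.

The first group has $\delta_i(w)\le4G\sqrt N/\vartheta$, and the second has $\delta_i(w)\le2G$. Thus
$$\zeta_q^q\le(2G)^q+\vartheta^{1-q}(4G\sqrt N)^q.$$
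Since $q<1$, this is at most $(3G)^q\le\zeta^q$ for large $n$. The expected error is at least
$$\min\Big\{\frac{\zeta D}{12\sqrt N},\frac{\beta D^2}{32N^2}\Big\}.$$

**(c)** Take $G=G_\beta$ and $n=2m$, with one learner for each $f_{j,s}$. By part 3, the covariance condition holds once $m$ is large enough. By part 4, the expected error is at least $\beta D^2/(32N^2)$.

Since $K+1\le2K$ and $T+1\le2T$, all three cases hold with an absolute constant $c_0$. ∎
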